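# On the minimum feedback rate for stable learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradients reach each synapse only at random times, learning can follow gradient flow on average while its variance diverges. Known remedies lower the critical arrival rate without removing it, which leaves open whether a better mechanism could. We show that none can, and we find the exact limit. Consider quadratic objectives with curvature at most $L$ and regularization strength $\gamma$, and let noisy gradients arrive independently at each synapse at rate $\rho$. If $\rho<\rho_*:=L^2/[4(L+2\gamma)]$, every learning rule whose mean follows gradient flow is unstable in large networks, even if it is nonlinear, nonlocal and has unlimited memory. If $\rho>\rho_*$, a local rule with two variables per synapse is stable. Below the threshold, the same rule attains the smallest possible growth of variance, up to a constant factor. We also show that no linear temporal averaging removes the instability, and we find the exact threshold when all synapses share their arrival times. It is strictly lower, and independent arrivals are the worst case.

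## 1 Introduction

It is unclear how the brain could deliver gradients to individual synapses (Crick, 1989; Lillicrap et al., 2020). Vastola (2026) pointed out that delivering them correctly on average may not suffice. In his model, a synapse receives its noisy partial derivative at the times of a Poisson process and takes a step scaled to keep the update unbiased. The mean weights then follow gradient flow, but their variance diverges below a critical arrival rate. He computed this rate for diagonal and circulant input covariances, examined three remedies, and found that a threshold persists under each. He proposed that frequent feedback is a general requirement for biological learning.

Examples of unstable rules cannot establish such a requirement. A synapse could store old gradients and predict new ones. A circuit could pool its observations and build a model of the objective. In this paper we ask whether *any* mechanism can learn without bias from arbitrarily sparse feedback.

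The answer is no, and the boundary has a closed form. This makes the proposed constraint independent of assumptions about plasticity. It also turns out that memory helps by exactly a factor of two in the tolerable curvature, and that one extra variable per synapse obtains all of this benefit.

Section 2 states the main result. Sections 3 and 4 describe the optimal rule and the obstruction to doing better. Sections 5 and 6 treat temporal averaging and shared arrivals. The longer proofs are in the appendices.

## 2 Unbiased learning has a minimum arrival rate

Fix $L,\gamma,\sigma>0$, and measure time in units of the inverse learning rate. A *task* on $N$ synapses is an objective

$$\tilde J(w)=\tfrac12 w^TSw-b^Tw+\tfrac\gamma2\|w\|^2,\qquad 0\preceq S\preceq LI,\quad \|b\|^2\le N .$$

Write $g(w):=b-Sw$ for the negative gradient of the task-related part. Vastola's linear model has $b=Sw^*$.

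**Arrivals.** Each synapse has an independent Poisson clock of rate $\rho$. When clock $i$ rings at time $t$, the value $y=g_i(w(t))+\xi$ is delivered, where $\xi\sim\mathcal N(0,\sigma^2)$ is fresh noise. The *record* lists the time, synapse and value of every arrival.

**Rules.** A *rule* specifies, for each $N$, the weights $w(t)$ as a measurable function of $t$, a random seed, and the entire record strictly before $t$. It may depend on $L,\gamma,\rho,\sigma$, but not on the task.

A rule has *mean response* $F_t$ if $\mathbb E\,w(t)=F_t(S)b$ for every $N$ and every task. It is *unbiased* if its mean is the gradient flow of $\tilde J$ started at zero, that is, if

$$F_t(s)=\int_0^t e^{-(s+\gamma)t'}dt'. \tag{1}$$

This includes every rule that starts at zero and has expected drift $-\nabla\tilde J(w)$.

**Stability.** Define

$$V(t):=\sup_{t'\le t}\ \sup_{N}\ \sup_{\text{tasks}}\ \frac1N\,\mathbb E\|w(t')\|^2 .$$

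A rule is *stable* if $V$ is bounded. The mean of an unbiased rule has norm at most $\sqrt N/\gamma$, so for such rules stability means bounded variance per synapse.

**Theorem 1.** *Let*

$$\boxed{\ \rho_*:=\frac{L^2}{4(L+2\gamma)}\ }\qquad\text{and}\qquad \Gamma:=\frac{L^2}{4\rho}-L-2\gamma,$$

*so that $\Gamma>0$ exactly when $\rho<\rho_*$.*

*(a) If $\rho<\rho_*$, every unbiased rule has $V(t)\ge c\,e^{\Gamma t}$ for all $t\ge1$. The constant $c>0$ depends only on $L,\gamma,\rho$.*

*(b) The local rule (2) below is unbiased. It is stable if $\rho>\rho_*$, and it has $V(t)\le Ce^{\Gamma t}$ if $\rho<\rho_*$. This remains true for dependent or simultaneous arrivals, provided each clock has intensity $\rho$ given the joint past.*

Vastola's rule has threshold $L^2/[2(L+\gamma)]$ on the task $S=LI$. Replacing $L$ by $L/2$ in that formula gives $\rho_*$.

In physical units, suppose gradients arrive at rate $r$ and the learning rate is $\eta$. Then $\rho=r/\eta$, and the theorem is a speed limit: unbiased learning cannot be stable when $\eta>r/\rho_*$.

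## 3 A two-variable synapse reaches the limit

Put $a:=L/2$. Give each weight $w_i$ a hidden partner $m_i$, with both starting at zero, and use the dynamics

$$\boxed{\ \begin{aligned}&\text{between arrivals:}&&\dot w_i=a(m_i-w_i)-\gamma w_i,\qquad \dot m_i=a(w_i-m_i)-\gamma m_i,\\ &\text{on receiving }y:&& w_i\leftarrow w_i+\frac{y-a(m_i-w_i)}{\rho}.\end{aligned}\ } \tag{2}$$

The quantity $\hat g_i:=a(m_i-w_i)$ serves as a prediction of $g_i$. The synapse follows this prediction continuously, and each arrival contributes only the prediction error. The prediction cancels in expectation, so the rule is unbiased. Appendix A proves Theorem 1(b) using a quadratic Lyapunov function.

## 4 Instability of every rule below the limit

Theorem 1(a) follows from an inequality that applies to any mean response.

**Theorem 2.** *Fix $t>0$. Suppose a rule satisfies $\mathbb E\,w(t)=F(S)b$ on all tasks, where $F$ is an entire function that is real on the real line. Then for every $s\in(0,L)$,*

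$$\boxed{\ V(t)\ \ge\ e^{-\rho t}\sum_{k=0}^\infty\frac{F^{(k)}(s)^2}{k!}\left(\frac{s(L-s)}{\rho t}\right)^k\ }. \tag{3}$$

*Consequently, for every $q>0$,*

$$V(t)\ \ge\ F(-q)^2\,e^{-\rho t(1+2q/L)^2}. \tag{4}$$

Appendix B proves (3). To deduce (4), expand $F(-q)$ in a Taylor series about $s$ and apply Cauchy–Schwarz:

$$F(-q)^2\le V(t)\exp\left[\rho t\left(1+\frac{(q+s)^2}{s(L-s)}\right)\right].$$

At $s=Lq/(L+2q)$, the expression in parentheses equals $(1+2q/L)^2$.

**Heuristic picture.** No task has negative curvature, but the mean response determines how the rule would treat a faint direction of curvature $-q$. Gradient flow would amplify its squared size at rate $2(q-\gamma)$. Inequality (4) says that arrivals can improve its signal-to-noise ratio at a rate of at most $\rho(1+2q/L)^2$. If the first rate is larger, the noise must grow too.

**Proof of Theorem 1(a).** Take $q=L^2/(4\rho)-L/2$. Then $\nu:=q-\gamma=\Gamma+L/2+\gamma>0$, and $2\nu-\rho(1+2q/L)^2=\Gamma$. By (1), $F_t(-q)=(e^{\nu t}-1)/\nu$. So for $t\ge1$, inequality (4) gives $V(t)\ge\nu^{-2}(1-e^{-\nu})^2e^{\Gamma t}$. ∎

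## 5 Temporal averaging cannot remove the instability

Momentum and eligibility traces change the mean dynamics. Suppose the mean obeys

$$\bar w(t)=\int_0^t\phi(t-t')\,g(\bar w(t'))\,dt' \tag{5}$$

for a bounded measurable kernel $\phi$ with Laplace transform $\hat\phi$. Vastola's gradient-averaging model with time scale $\tau$ has $\hat\phi(\nu)=1/[(1+\tau\nu)(\nu+\gamma)]$.

**Corollary 3.** *If a stable rule has mean dynamics (5) on all tasks, then for every $\nu>0$ with $\hat\phi(\nu)>0$,*

$$\boxed{\ \rho\ \ge\ 2\nu\left(\frac{L\hat\phi(\nu)}{2+L\hat\phi(\nu)}\right)^2\ }.$$

**Proof.** The mean response solves $F_\cdot(s)=\phi*(1-sF_\cdot(s))$, and Picard iteration shows that it is entire in $s$. Put $q=1/\hat\phi(\nu)$. If the claim fails, then $\rho(1+2q/L)^2<2\nu$. By (4), the Laplace transform $\hat F$ of $t\mapsto F_t(-q)$ then converges absolutely at $\nu$. Transforming the integral equation gives $\hat F=\hat\phi(\nu)/\nu+\hat F$, which is impossible. ∎

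Every such filter therefore needs a positive arrival rate, however it is implemented.

## 6 Sharing arrival times can improve stability

Suppose instead that one clock of rate $\rho$ delivers all coordinates of $g$ at once, with independent noise in each coordinate.

**Theorem 4.** *With a shared clock, a stable unbiased rule exists if $\rho>\rho_{\rm sh}$, and none exists if $\rho<\rho_{\rm sh}$, where*

$$\boxed{\ \rho_{\rm sh}:=\max_{z>1}\frac{L(z-1)^2/(2z)-2\gamma}{z^2-1}\ }.$$

*Moreover, $0<\rho_{\rm sh}\le\rho_*/(1+\sqrt2)$.*

The proof is in Appendix C. As $\gamma\to0$, the thresholds compare as follows.

| Setting | Threshold |
|---|---|
| Vastola's rule on $S=LI$ | $L/2$ |
| Best rule, independent clocks | $L/4$ |
| Best rule, shared clock | $(3-2\sqrt2)L/2\approx0.086L$ |

Vastola expected correlated arrivals to aggravate the instability. When the rule can be chosen to suit the arrivals, the opposite holds. By Theorem 1(b), no pattern of dependence with intensity $\rho$ is worse than independence. By Theorem 4, a shared clock is strictly better.

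## 7 Discussion

The instability caused by sparse feedback reflects a shortage of information. A learner with access to every observation and unlimited computation has the same threshold as the local rule (2).

**Connection to variance reduction and control.** Rule (2) has the control-variate form of SEGA (Hanzely et al., 2018). SEGA predicts the gradient by its last observed value, whereas (2) predicts it from the history of the weight. Coupling weights to an auxiliary copy also appears in elastic averaging (Zhang et al., 2015). The stable rule in Theorem 4 uses the randomly truncated Chebyshev series of Adams et al. (2018) and Han et al. (2018). Thresholds valid for all strategies are familiar in control (Athans et al., 1977; Sinopoli et al., 2004). Here the mean dynamics are always stable, and the threshold comes from unbiasedness.

**Connection to query lower bounds.** Tridiagonal hard instances go back to Nemirovski and Yudin (1983). Lee and Sidford (2013) bound coordinate methods under a span assumption. Bounds for arbitrary algorithms are known for matrix–vector queries (Simchowitz et al., 2018; Chewi et al., 2023; Dereziński et al., 2026) and for noisy linear measurements (Kacham and Woodruff, 2023). Optimality within classes of message-passing algorithms was shown by Celentano et al. (2020) and Dudeja et al. (2024). We borrow rotational invariance and the control of overlaps by information from this literature. The form of (3) recalls the bounds of Bhattacharyya (1946).

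Counting matrix–vector products leads only to the smaller threshold $\rho_{\rm sh}$. To reach $\rho_*$, we must also track the sampling noise that asynchronous arrivals inject, across order $N$ adaptive queries. We know of no earlier result that does so sharply for arbitrary algorithms.

**A possible biological reading.** Between arrivals, (2) is a leaky two-compartment version of the bidirectionally coupled synapse of Benna and Fusi (2016), which was proposed to extend memory lifetimes. With a prediction-error update, the same architecture is optimal for a different problem.

**Limitations and open questions.** The results concern quadratic tasks and the worst case over tasks and network sizes. The size needed to witness (3) depends on $t$, and we do not estimate it. The lower bounds do not depend on $\sigma$, but their proofs require $\sigma>0$. They also require a prescribed mean, so a rule can escape Theorem 1 by accepting bias, for instance by learning more slowly. Parameter pooling changes the objective and is not covered. We do not settle stability exactly at the thresholds, and we do not claim that Corollary 3 is sharp for every kernel.

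### AI use statement

This paper, including its proofs, was produced by an AI system.

## References

- R. P. Adams et al. (2018). Estimating the spectral density of large implicit matrices. arXiv:1802.03451.
- M. Athans, R. Ku, S. Gershwin (1977). The uncertainty threshold principle. *IEEE Trans. Autom. Control* 22.
- M. K. Benna, S. Fusi (2016). Computational principles of synaptic memory consolidation. *Nat. Neurosci.* 19.
- A. Bhattacharyya (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.
- M. Celentano, A. Montanari, Y. Wu (2020). The estimation error of general first order methods. *COLT*.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.
- B. Collins, P. Śniady (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Commun. Math. Phys.* 264.
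- F. Crick (1989). The recent excitement about neural networks. *Nature* 337.
- M. Dereziński, E. N. Epperly, R. A. Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- R. Dudeja, S. Liu, J. Ma (2024). Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081.
- I. Han, H. Avron, J. Shin (2018). Stochastic Chebyshev gradient descent for spectral optimization. arXiv:1802.06355.
- F. Hanzely, K. Mishchenko, P. Richtárik (2018). SEGA: Variance reduction via gradient sketching. arXiv:1809.03054.
- P. Kacham, D. P. Woodruff (2023). Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.
- Y. T. Lee, A. Sidford (2013). Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. arXiv:1305.1922.
- T. P. Lillicrap et al. (2020). Backpropagation and the brain. *Nat. Rev. Neurosci.* 21.
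- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- M. Simchowitz, A. El Alaoui, B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.
- B. Sinopoli et al. (2004). Kalman filtering with intermittent observations. *IEEE Trans. Autom. Control* 49.
- J. J. Vastola (2026). On the stability of learning. arXiv:2610.35856.
- D. Voiculescu (1991). Limit laws for random matrices and free products. *Invent. Math.* 104.
- S. Zhang, A. Choromanska, Y. LeCun (2015). Deep learning with elastic averaging SGD. *NeurIPS*.

## Appendix A. Analysis of the two-variable synapse

We prove Theorem 1(b). Put $X:=I-S/a$ and $Q:=I-X^2$. Then $\|X\|\le1$ and $Q\succeq0$. Since (2) is linear with Poisson jump counts and Gaussian noise, all moments are finite at finite times.

**Mean dynamics.** Compensating the jumps gives

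$$dw=[b-(a+\gamma)w+aXw]\,dt+d\mathcal M,\qquad dm=[aw-(a+\gamma)m]\,dt,$$

where $\mathcal M$ is a martingale. The drift of $w$ equals $-\nabla\tilde J(w)$, so the rule is unbiased. Both means $\bar w,\bar m$ have norm at most $\sqrt N/\gamma$.

**Variance dynamics.** Write $\tilde w=w-\bar w$ and $\tilde m=m-\bar m$. Define

$$\mathcal E_1:=\|X\tilde w-\tilde m\|^2,\qquad \mathcal E_2:=\tilde w^TQ\tilde w+\tilde m^TQ\tilde m .$$

The prediction error is $g-\hat g=b+a(Xw-m)$. The expected sum of squared jumps per unit time is therefore

$$\rho^{-1}\left(\mathbb E\|g-\hat g\|^2+N\sigma^2\right)\le\frac{a^2}{\rho}\mathbb E\mathcal E_1+C_0N,$$

where $C_0$ depends only on $L,\gamma,\rho,\sigma$. This uses only the intensity of each clock.

Now expand

$$\mathcal E:=\mathcal E_1+\mathcal E_2=\|\tilde w\|^2-2\tilde w^TX\tilde m+\tilde m^T(2I-X^2)\tilde m .$$

Only $w$ jumps, and the part of $\mathcal E$ that is quadratic in $\tilde w$ is $\|\tilde w\|^2$. So the martingale contributes exactly the sum of squared jumps, whatever the dependence between clocks. Direct differentiation shows that the drift contributes $-2(a+\gamma)\mathcal E+4a\,\tilde m^TQ\tilde w$. Using $2\tilde m^TQ\tilde w\le\mathcal E_2$ and $\Gamma=a^2/\rho-2(a+\gamma)$, we get

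$$\frac d{dt}\mathbb E\mathcal E\le\Gamma\,\mathbb E\mathcal E_1-2\gamma\,\mathbb E\mathcal E_2+C_0N\le\max(\Gamma,-2\gamma)\,\mathbb E\mathcal E+C_0N .$$

Similarly,

$$\frac d{dt}\mathbb E\|\tilde w\|^2\le-2\gamma\,\mathbb E\|\tilde w\|^2+\frac{a^2}\rho\mathbb E\mathcal E+C_0N .$$

Both quantities start at zero. They are $O(N)$ if $\Gamma<0$ and $O(Ne^{\Gamma t})$ if $\Gamma>0$. ∎

## Appendix B. Analysis of arbitrary rules

We prove (3). The plan is to draw a random task, describe the relevant vectors by a limiting Hilbert space, and construct directions in that space with which no rule can correlate.

Fix $t$ and $s$, and assume $V:=V(t)<\infty$. Put $\kappa:=\sqrt{s(L-s)}$ and $x:=w/\sqrt N$. Fix integers $K\ge1$ and $M>\rho t$, and a small $\epsilon>0$. We will take the limits $N\to\infty$, $\epsilon\to0$, $M\to\infty$, $K\to\infty$, in that order.

### B.1 The task and the labels

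Let $v_0,\dots,v_K$ be the standard basis of $\mathbb R^{K+1}$, and let $A$ be the adjacency matrix of the path on $\{0,\dots,K\}$. Set $B:=sI-\epsilon\kappa A$. For small $\epsilon$ we have $0\preceq B\preceq LI$.

Let $O$ be a uniformly random $N\times(K+1)$ matrix with orthonormal columns $o_0,\dots,o_K$, and put $P:=OO^T$. Let $\Pi$ be an independent, uniformly random orthogonal projection of rank $\lfloor N(1-s/L)\rfloor$. The task is

$$S=OBO^T+L(I-P)\Pi(I-P),\qquad b=\sqrt N\,o_0 .$$

After rescaling, an arrival at synapse $i$ reveals $G_i(x)$ with noise variance $\sigma^2/N$, where $G(x):=o_0-Sx$.

The matrix $Y:=(L\Pi-(L-s)I)/\kappa$ satisfies $N^{-1}\operatorname{tr}Y\to0$ and

$$L\Pi=(L-s)I+\kappa Y,\qquad L\Pi Y=sY+\kappa I,\qquad Y^2=I+\tfrac{2s-L}{\kappa}Y. \tag{6}$$

**Labels.** Split $(0,t]$ into $M$ windows of length $\delta=t/M$, and put $p:=\rho\delta<1$. Since $e^{-p}>1-p$, the Poisson law on a window can be written as $(1-p)\delta_\emptyset+p\mathcal P_1$ for a probability law $\mathcal P_1$.

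We generate arrivals in two stages. First, give each synapse an independent *label* $\omega\in\Omega:=\{0,1\}^M$ with independent Bernoulli($p$) entries. Then, in window $r$, the synapse has no arrivals if $\omega_r=0$, and has arrivals drawn from $\mathcal P_1$ if $\omega_r=1$. The rule does not see the labels.

Under $\mathcal P_1$, the first arrival has survival function $(e^{-\rho t'}-1+p)/p$, and later arrivals have rate $\rho$. So, given the labels, the intensity of a synapse in window $r$ is at most $\bar\rho\,\omega_r$, where $\bar\rho:=\rho/(e^{-p}-1+p)$.

The *cell* of $\omega$ is the set of synapses with that label. Write

$$\tau_r(\omega):=\max\{j\le r:\omega_j=1\},$$

with $\tau_r(\omega)=0$ if there is no such $j$.

### B.2 The limiting space

Let $L^2_0$ be the mean-zero functions in $L^2(\Omega)$. Define the Hilbert spaces

$$\mathcal G:=\bigoplus_{n\ge0}(L_0^2)^{\otimes n}\otimes\mathbb R^{K+1},\qquad \mathcal H:=L^2(\Omega)\otimes\mathcal G .$$

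We call the $n$th summand of $\mathcal G$ its *level* $n$. View $\mathcal H$ as the $\mathcal G$-valued functions on $\Omega$. It splits into the constants, identified with $\mathcal G$, and the mean-zero functions $\mathcal H^\circ=L_0^2\otimes\mathcal G$.

Let $\iota:\mathcal H^\circ\to\mathcal G$ be the natural isometry onto the levels $n\ge1$. Then $\mathcal H=\mathbb R^{K+1}\oplus\mathcal H^\circ\oplus\iota\mathcal H^\circ$. Define $\mathsf S$ on $\mathcal H$ by

$$\mathsf Sv=Bv,\qquad \mathsf S\xi=(L-s)\xi+\kappa\,\iota\xi,\qquad \mathsf S\iota\xi=s\,\iota\xi+\kappa\xi \tag{7}$$

for $v\in\mathbb R^{K+1}$ and $\xi\in\mathcal H^\circ$. The $2\times2$ block here has eigenvalues $0$ and $L$, so $\|\mathsf S\|\le L$.

For $f\in L^2(\Omega)$, let $D_f$ be the diagonal matrix whose $i$th entry is $f$ evaluated at the label of synapse $i$. For $f_0\in L^2(\Omega)$ and $f_1,\dots,f_n\in L_0^2$, set

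$$(f_0\otimes f_1\otimes\cdots\otimes f_n\otimes v_k)^N:=D_{f_0}YD_{f_1}\cdots YD_{f_n}o_k .$$

Extend the map $\psi\mapsto\psi^N$ linearly to finite sums of such tensors, which we call *finite* vectors. Note that $(\iota\xi)^N=Y\xi^N$, and that $\|\psi^N\|$ is bounded by a constant depending only on $\psi$ and the fixed parameters.

We use asymptotic freeness (Voiculescu, 1991; for the orthogonal group, Collins and Śniady, 2006) in the following form. Take two finite families of deterministic matrices, each with bounded norms and convergent joint normalized trace moments. Conjugate one family by a Haar orthogonal matrix. Then any product that alternates between the two families, and whose factors have normalized traces tending to zero, has normalized trace tending to zero in probability.

**Lemma 5.** *For finite $\psi,\psi'$, we have $\langle\psi^N,\psi'^N\rangle\to\langle\psi,\psi'\rangle$ and $\|S\psi^N-(\mathsf S\psi)^N\|\to0$ in probability, and hence in mean square.*

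**Proof.** If $Z$ has bounded norm and is independent of $O$, then $o_k^TZo_l-\delta_{kl}N^{-1}\operatorname{tr}Z\to0$ in probability. For two pure tensors, it therefore suffices to find the limiting normalized trace of

$$D_{f_n}Y\cdots D_{f_1}Y\,D_{f_0f_0'}\,YD_{f_1'}\cdots YD_{f'_{n'}} .$$

Condition on the labels, whose empirical law converges almost surely. Split $f_0f_0'$ into its mean and a centered part. By freeness, the centered part contributes zero in the limit.

For the mean part, there are three cases. If $n=n'=0$, we are done. If exactly one of $n,n'$ is zero, an alternating centered product remains, and it contributes zero. If both are positive, the middle factor is $Y^2$, which (6) and freeness let us replace by $I$, and we repeat with $f_1f_1'$. The limit is thus $\mathbf 1_{n=n'}\prod_j\mathbb E[f_jf_j']$. This proves the first claim.

The second claim is exact for $\psi=v_k$. If $\psi\perp\mathbb R^{K+1}$, then $L\Pi\psi^N=(\mathsf S\psi)^N$ by (6) and (7). The first claim gives $P\psi^N\to0$ and $P(\mathsf S\psi)^N\to0$, so $S\psi^N-L\Pi\psi^N\to0$. ∎

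### B.3 How a rule can acquire overlap with a direction

To handle weights of arbitrary size, define

$$\hat x:=\frac{x}{\sqrt{1+\|x\|^2}},\qquad \Lambda(t'):=\int_0^{t'}(1+\|x\|^2),\qquad T_{r,u}:=\sup\{t'\le r\delta:\Lambda(t')\le u\}.$$

We have $\mathbb E\Lambda(t)\le t(1+V)$, so $\Lambda$ is almost surely finite, continuous and strictly increasing. Changing variables gives, for any vector $z$,

$$\int_0^{T_{r,u}}\langle z,x(t')\rangle^2dt'\le\int_0^u\langle z,\hat x(T_{r,u'})\rangle^2du'. \tag{8}$$

For finite $\psi$, define the overlap

$$\theta_{r,u}(\psi):=\limsup_{N\to\infty}\left(\mathbb E\langle\psi^N,\hat x(T_{r,u})\rangle^2\right)^{1/2}.$$

This is a seminorm bounded by $\|\psi\|$, so it extends continuously to $\mathcal H$.

**Lemma 6.** *There is a constant $C$, depending only on $L,\sigma,\rho,t,M$, with the following property. Let $\psi\in\mathcal H$ vanish off a single label $\omega$, let $1\le r\le M$, and put $j=\tau_r(\omega)$. Then*

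$$\theta_{r,u}(\psi)^2\le C\int_0^u\Big[\theta_{r,u'}(\psi)^2+\mathbf 1_{j\ge1}\big(\theta_{j,u'}(\mathsf S\psi)^2+\langle\psi,v_0\rangle^2\big)\Big]du' .$$

**Proof.** By continuity we may assume $\psi$ is finite. Then $\psi^N$ is supported on the cell of $\omega$. Let $n$ be the size of this cell, and write $T=T_{r,u}$.

*Step 1: a reflection.* Write $(O,\Pi)=(UO_0,U\Pi_0U^T)$. Here $(O_0,\Pi_0)$ has the original law, and $U$ is an independent Haar orthogonal matrix on the coordinates of the cell and the identity elsewhere. This leaves the joint law of task and labels unchanged. Condition on the labels and on $(O_0,\Pi_0)$.

Since $U$ commutes with every $D_f$, the norm $\|\psi^N\|$ is now constant, and we may assume it is nonzero. Also $e:=\psi^N/\|\psi^N\|$ equals $Ue_0$ for a fixed unit vector $e_0$ supported on the cell.

Draw $e'$ uniformly from the unit vectors supported on the cell with $\langle e,e'\rangle\le0$. Put

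$$d:=\frac{e-e'}{\|e-e'\|},\qquad R:=I-2dd^T .$$

Then $R$ exchanges $e$ and $e'$. Since $\|e-e'\|^2\ge2$, every vector $z$ satisfies

$$\langle d,z\rangle^2\le\langle e,z\rangle^2+\langle e',z\rangle^2. \tag{9}$$

The law of $(e,e')$ is symmetric. Given this pair, $U$ is uniform among the matrices sending $e_0$ to $e$, so $RU$ is uniform among those sending $e_0$ to $e'$. Hence $(RU,e)$ has the same law as $(U,e')$.

*Step 2: two laws for the record.* Let $\mathbb P$ be the joint law of $U$, $e'$, the seed, the arrival times and synapses, and the values delivered up to time $T$. Let $\mathbb Q$ be the same, except that the values come from the reflected task $(RSR,Rb)$, which is the task associated with $RU$. Both $T$ and $x(T)$ are functions of the seed and the stopped record.

Under $\mathbb Q$, given $RU$, the seed and the record, $e$ is uniform on a half-sphere. The square $\langle e,z\rangle^2$ has the same law on a half-sphere as on the whole sphere. The even moments of $\sqrt n\,\langle e,z\rangle$ are at most those of a standard Gaussian when $\|z\|\le1$. Thus

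$$\mathbb E_{\mathbb Q}\exp\left(\tfrac n4\langle e,\hat x(T)\rangle^2\right)\le\sqrt2 .$$

The entropy inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}\exp f$ now gives

$$\mathbb E_{\mathbb P}\langle e,\hat x(T)\rangle^2\le\frac4n\big(\mathrm{KL}(\mathbb P\|\mathbb Q)+1\big). \tag{10}$$

*Step 3: the relative entropy.* The reflected task returns $G'(x)=RG(Rx)$, so

$$G'(x)-G(x)=2\langle d,x\rangle RSd-2\langle d,G(x)\rangle d. \tag{11}$$

By the chain rule, each arrival at a synapse $i$ up to time $T$ contributes $\frac N{2\sigma^2}(G'_i(x)-G_i(x))^2$ to the relative entropy. This quantity is predictable, so in expectation we may replace the sum over arrivals by an integral against their intensities.

All intensities are at most $\bar\rho$. The vector $d$ is supported on the cell, where the intensities vanish during $(j\delta,r\delta]$. Therefore

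$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{4\bar\rho N}{\sigma^2}\,\mathbb E_{\mathbb P}\left[L^2\int_0^{T_{r,u}}\langle d,x\rangle^2+\int_0^{T_{j,u}}\langle d,G(x)\rangle^2\right], \tag{12}$$

where $T_{0,u}=0$. Apply (9). Under $\mathbb P$, the vector $e'$ is uniform on a half-sphere given $U$, the seed and the record. Since $\|G(x)\|^2\le(1+L^2)(1+\|x\|^2)$, the terms involving $e'$ contribute at most $(1+2L^2)u/n$ to the expectation.

*Step 4: the limit.* Combine (10) and (12), multiply by $\|\psi^N\|^2$, and remove the conditioning. With probability tending to one, $n\ge\frac N2p^M(1-p)^M$. The complementary event contributes $o(1)$, because $\langle\psi^N,\hat x\rangle$ is bounded. We obtain

$$\mathbb E\langle\psi^N,\hat x(T_{r,u})\rangle^2\le C_1\,\mathbb E\left[\int_0^{T_{r,u}}\langle\psi^N,x\rangle^2+\int_0^{T_{j,u}}\langle\psi^N,G(x)\rangle^2\right]+o(1).$$

Now use $\langle\psi^N,G(x)\rangle^2\le2\langle\psi^N,o_0\rangle^2+2\langle S\psi^N,x\rangle^2$ and $T_{j,u}\le u$. The lemma follows from (8), Lemma 5 and the reverse Fatou lemma for bounded integrands. ∎

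### B.4 Directions that stay hidden

For $1\le j\le r\le M$, define the mean-one functions

$$\mu_{j,r}(\omega):=\prod_{l=j}^r\frac{1-\omega_l}{1-p}.$$

For a sequence $z=(z_1,\dots,z_M)$ in $\mathcal G$, put $z_0:=0$ and

$$\xi_r(z):=\sum_{j=1}^r(\mu_{j,r}-1)\otimes(z_j-z_{j-1})\in\mathcal H^\circ,\qquad(\Phi z)_r:=\iota\,\xi_r(z).$$

Then $\Phi$ is a bounded operator on $\mathcal G^M$ that raises the level by one.

Set $z^0:=(v_0,\dots,v_0)$ and $z^{K+1}:=0$. For small $\epsilon$, a Neumann series solves the equations

$$z^k=\epsilon\,\Phi(z^{k-1}+z^{k+1}),\quad 1\le k\le K,$$

and shows that

$$z^k=\epsilon^k\Phi^kz^0+O(\epsilon^{k+2}). \tag{13}$$

Define $h_r^k:=v_k-z_r^k$ for $0\le r\le M$ and $0\le k\le K$.

Let $\mathcal N_r$ be the smallest closed subspace of $\mathcal G$ that contains all $h_j^k$ with $j\ge r$ and satisfies $\iota(L_0^2\otimes\mathcal N_r)\subseteq\mathcal N_r$. These spaces decrease with $r$. So do the spaces

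$$H_r:=\{\psi\in\mathcal H:\ \psi(\omega)\in\mathcal N_{\tau_r(\omega)}\text{ for all }\omega\}.$$

Note that $H_r$ contains every $\mathcal N_r$-valued function.

**Lemma 7.** *If $r\ge1$ and $\psi\in\mathcal H$ is $\mathcal N_r$-valued, then $\psi\perp v_0$ and $\mathsf S\psi\in H_r$.*

**Proof.** By minimality, $\mathcal N_r$ is the closed span of the vectors $h_j^k$ with $j\ge r$ and of $\iota(L_0^2\otimes\mathcal N_r)$. It therefore suffices to check three kinds of vector: $\xi$ and $\iota\xi$ for $\xi\in L_0^2\otimes\mathcal N_r$, and $h_j^k$ for $j\ge r$.

The first two are orthogonal to $v_0$, and by (7) their images are $\mathcal N_r$-valued.

For the third, note that $h_j^0=0$ when $j\ge1$. For $k\ge1$, the vector $z_j^k$ has no component in level zero, so $h_j^k\perp v_0$. By (7) and the equation for $z^k$,

$$(\mathsf S-s)h_j^k=-\epsilon\kappa\,(\zeta_j^{k-1}+\zeta_j^{k+1}),$$

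where $\zeta_j^{K+1}:=0$ and, for $0\le k\le K$,

$$\zeta_j^k:=v_k+\xi_j(z^k)=h_j^k+\sum_{l=1}^j\mu_{l,j}\otimes(h_{l-1}^k-h_l^k).$$

If $\mu_{l,j}(\omega)\ne0$, then $\tau_j(\omega)\le l-1$. Also $h_{l-1}^k-h_l^k\in\mathcal N_{l-1}$. Hence $\zeta_j^k\in H_j$, and so $\mathsf Sh_j^k\in H_j\subseteq H_r$. ∎

**Lemma 8.** *For all $u$ and $1\le r\le M$, the overlap $\theta_{r,u}$ vanishes on $H_r$.*

**Proof.** Let $\Theta(u)\le1$ be the supremum of $\theta_{r,u}(\psi)^2$ over $r$ and over $\psi\in H_r$ with $\|\psi\|\le1$. It is measurable, by separability.

Suppose $\psi\in H_r$ vanishes off one label $\omega$, and put $j=\tau_r(\omega)$. Then $\psi$ is $\mathcal N_j$-valued. Lemmas 6 and 7 give

$$\theta_{r,u}(\psi)^2\le C(1+L^2)\|\psi\|^2\int_0^u\Theta .$$

A general element of $H_r$ is an orthogonal sum of $2^M$ such vectors. Hence $\Theta(u)\le2^MC(1+L^2)\int_0^u\Theta$, and Grönwall's lemma gives $\Theta\equiv0$. ∎

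### B.5 Derivation of the variance bound

For finite $\psi$, put $\ell(\psi):=\limsup_N|\mathbb E\langle\psi^N,x(t)\rangle|$. This seminorm satisfies $\ell(\psi)\le\sqrt V\|\psi\|$, so it extends to $\mathcal H$.

On the event $\Lambda(t)\le u$ we have $T_{M,u}=t$. Cauchy–Schwarz and Markov's inequality therefore give

$$\ell(\psi)^2\le(1+V)\left[\theta_{M,u}(\psi)^2+\|\psi\|^2\,\frac{t(1+V)}u\right].$$

This inequality extends to $\mathcal H$ by continuity. Letting $u\to\infty$ and using Lemma 8 shows that $\ell$ vanishes on $H_M$. In particular, $\ell(h_M^k)=0$ for every $k$.

The assumption on the mean gives $\mathbb E\langle o_k,x(t)\rangle=F(B)_{k0}$. Since $v_k=h_M^k+z_M^k$, all real numbers $\alpha_0,\dots,\alpha_K$ satisfy

$$\Big|\sum_k\alpha_k\epsilon^{-k}F(B)_{k0}\Big|\le\sqrt V\,\Big\|\sum_k\alpha_k\epsilon^{-k}z_M^k\Big\| .$$

Now let $\epsilon\to0$. We have $(A^n)_{k0}=0$ for $n<k$ and $(A^k)_{k0}=1$, so

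$$\epsilon^{-k}F(B)_{k0}\to(-\kappa)^kF^{(k)}(s)/k! .$$

By (13), $\epsilon^{-k}z_M^k\to(\Phi^kz^0)_M$. These limits lie in different levels, so they are orthogonal. Optimizing over the $\alpha_k$ yields

$$V\ge\sum_{k=0}^K\frac{\kappa^{2k}F^{(k)}(s)^2}{k!^2\,\|(\Phi^kz^0)_M\|^2}. \tag{14}$$

It remains to bound the denominators. For any $z$, the sequence $\xi_r(z)$ is a martingale in $r$ for the filtration generated by $\omega_1,\dots,\omega_r$. So $\Phi z$ has orthogonal increments. If $z$ itself has orthogonal increments, as $z^0$ does, then

$$\|(\Phi z)_r\|^2=\sum_{j\le r}\big[(1-p)^{-(r-j+1)}-1\big]\|z_j-z_{j-1}\|^2 .$$

Taking differences in $r$ gives

$$\|(\Phi z)_r-(\Phi z)_{r-1}\|^2=\sum_{j\le r}p\,(1-p)^{-(r-j+1)}\|z_j-z_{j-1}\|^2 .$$

The only nonzero increment of $z^0$ is the first, so $\|z_M^0\|=1$. For $k\ge1$, iterating gives

$$\|(\Phi^kz^0)_M\|^2=\sum_{1\le r_1\le\dots\le r_k\le M}p^k(1-p)^{-(r_k-1+k)}\le\binom{M+k-1}k\frac{p^k}{(1-p)^{M+k}} .$$

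As $M\to\infty$, the right side tends to $e^{\rho t}(\rho t)^k/k!$. Substituting into (14) and letting $K\to\infty$ proves (3). ∎

## Appendix C. More details on shared arrivals

We prove Theorem 4. Let $U_k$ be the Chebyshev polynomials of the second kind, and expand the unbiased response (1) as

$$F_t(a(1-\lambda))=\sum_{k\ge0}c_k(t)\,U_k(\lambda).$$

The left side has nonnegative Taylor coefficients in $\lambda$, and $2\lambda U_k=U_{k-1}+U_{k+1}$ with $U_{-1}=0$. It follows that $c_k(t)\ge0$. It also follows that $F_t(aI-\frac a2A)_{k0}$ increases to $c_k(t)$ as the path length $K$ tends to infinity.

For $z>1$, put

$$\lambda=\frac{z+z^{-1}}2,\qquad \nu(z):=a(\lambda-1)-\gamma=\frac{L(z-1)^2}{4z}-\gamma .$$

Then $\rho_{\rm sh}=\max_{z>1}2\nu(z)/(z^2-1)>0$, and

$$\sum_kc_k(t)U_k(\lambda)=\int_0^te^{\nu(z)t'}dt',\qquad z^k\le U_k(\lambda)\le\frac{z^k}{1-z^{-2}}. \tag{15}$$

**Instability below the threshold.** Assume $V:=V(t)<\infty$. Take $S=O(aI-\frac a2A)O^T$ and $b=\sqrt No_0$. Let $n$ be the number of arrivals before $t$. Let $x_1,\dots,x_n$ be the rescaled weights at those arrivals, and put $x_{n+1}=x(t)$. We claim that $\mathbf 1_{n\le k}\langle o_k,x(t)\rangle\to0$ in probability as $N\to\infty$.

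Replace any $x_l$ of norm greater than $r_0$ by zero. This alters the run with probability at most $(1+\rho t)V/r_0^2$. So it suffices to treat bounded $x_l$, and we may also fix the arrival times.

We show by induction on $l$ that $\mathbb E\langle o_k,x_l\rangle^2\to0$ whenever $l-1\le k\le K$. Apply Steps 1 and 2 of Lemma 6 with $e=o_k$, with all $N$ synapses as the cell, and with the record of the first $l-1$ arrivals. By (9) and (11), the relative entropy is at most

$$O(1)+\frac{4N}{\sigma^2}\sum_{l'<l}\mathbb E\big[L^2\langle o_k,x_{l'}\rangle^2+\langle o_k,G(x_{l'})\rangle^2\big].$$

Each term has $k\ge l'\ge1$ and involves only the overlaps of $x_{l'}$ with $o_{k-1},o_k,o_{k+1}$. By induction the bound is $o(N)$, and (10) completes the step.

Since $x(t)$ is bounded in mean square, the claim gives

$$F_t(aI-\tfrac a2A)_{k0}=\mathbb E[\mathbf 1_{n>k}\langle o_k,x(t)\rangle]+o(1).$$

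Apply Cauchy–Schwarz, sum over $k$, and let $N\to\infty$ and then $K\to\infty$. This yields

$$\sum_k\frac{c_k(t)^2}{\Pr(n>k)}\le V .$$

For the Poisson variable $n$, we have $\sum_kz^{2k}\Pr(n>k)\le e^{\rho t(z^2-1)}/(z^2-1)$. Cauchy–Schwarz and (15) then give

$$V(t)\ge(z^2-1)(1-z^{-2})^2\,e^{-\rho t(z^2-1)}\left(\int_0^te^{\nu(z)t'}dt'\right)^2 .$$

If $\rho<\rho_{\rm sh}$, the right side is unbounded in $t$ for the maximizing $z$.

**Stability above the threshold.** Choose $\rho'$ with $\rho_{\rm sh}<\rho'<\rho$. The function $[\rho'(z^2-1)-2\nu(z)]/z^2$ is continuous and positive on $[1,\infty)$, with a positive limit at infinity. Also, $\nu$ is Lipschitz there. So there are $\alpha>1$ and $c>0$ such that

$$2\nu(\alpha^2z)\le\rho'(z^2-1)-cz^2\qquad\text{for all }z\ge1. \tag{16}$$

At time zero and after each arrival, the rule tosses a coin that shows heads with probability $\beta:=1-\rho'/\rho$. It uses only the arrivals that follow tails. The number $n$ of used arrivals before $t$ is Poisson with mean $\rho't$, and it is independent of the current coin.

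While the coin shows tails, the weights equal a *probe* $\pi$. The first probe is zero, and it returns $u_0=b+\text{noise}$. The later probes are $\alpha^{-k}u_k$ for $k=0,1,\dots$. When the probe $\alpha^{-k}u_k$ returns $y_k$, the rule sets

$$u_{k+1}=2u_k-u_{k-1}-\tfrac2a\alpha^k(u_0-y_k),\qquad u_{-1}=0 .$$

With $X=I-S/a$, this is the recurrence $u_{k+1}=2Xu_k-u_{k-1}$ plus centered noise of root mean square size $O(\alpha^k\sqrt N)$. Since $\|U_k(X)\|\le k+1$, we get

$$\mathbb Eu_k=U_k(X)b,\qquad \mathbb E\|u_k\|^2\le C\alpha^{2k}N .$$

We may regard the whole sequence $(u_k)$ as defined in advance by the noise, independently of the clock and the coins. The probes then have mean square $O(N)$.

While the coin shows heads, the weights equal $\pi+(\hat w(t)-\pi)/\beta$, where

$$\hat w(t):=\sum_{k<n}\frac{c_k(t)}{\Pr(n>k)}\,u_k .$$

By Minkowski's inequality, the rule is stable if $\sum_kc_k(t)\alpha^k\Pr(n>k)^{-1/2}$ is bounded uniformly in $t$. In that case $\mathbb Ew(t)=\mathbb E\hat w(t)=F_t(S)b$, so the rule is also unbiased.

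To bound the $k$th term, take $z=\max\big(1,\sqrt{(k+1)/(\rho't)}\big)$. Stirling's bound gives

$$\Pr(n>k)\ge\frac{z^{-2(k+1)}\,e^{\rho't(z^2-1)}}{e\sqrt{k+1}} .$$

When $z=1$, this also uses that Poisson tails increase with the mean. Applying (15) at $\alpha^2z$, together with (16), gives

$$c_k(t)\le(\alpha^2z)^{-k}\,\frac{2}{cz^2}\,e^{\rho't(z^2-1)/2}.$$

The $k$th term is therefore at most $(2\sqrt e/c)(k+1)^{1/4}\alpha^{-k}$, which is summable and independent of $t$.

**Comparison of the thresholds.** The inequality of arithmetic and geometric means gives $2\nu(z)\le\rho_*\lambda^2$. The function $2\nu(z)/(z^2-1)$ increases on $(1,1+\sqrt2]$, so its maximizer satisfies $z\ge1+\sqrt2$. The ratio $(z^2-1)/\lambda^2$ increases in $z$ and equals $1+\sqrt2$ at $z=1+\sqrt2$. Hence $\rho_{\rm sh}\le\rho_*/(1+\sqrt2)$. ∎
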